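# Arbitrary Query Shapes in OWL 2 QL: Succinctness and Complexity Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which shapes of conjunctive queries can be handled efficiently in the presence of arbitrary OWL 2 QL ontologies. We introduce a graph parameter, the *cable number*. For every class of query graphs of bounded treewidth and bounded cable number, we show that queries can be answered, and non-recursive Datalog (NDL) rewritings computed, in polynomial time. Assuming a non-uniform, almost-everywhere form of FPT ≠ W[1], no other class of graphs is tractable. No closure property is required of the class. Assuming that nondeterministic circuits can be exponentially smaller than deterministic ones, the same parameter characterizes the classes of bounded treewidth that have polynomial-size NDL-rewritings. These lower bounds use reflexive roles and the top role. For tree-shaped queries they need neither, and the criterion becomes elementary: after a bounded number of rounds of leaf deletion, the trees must have polynomially many subtrees.

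## I. Introduction

In ontology-based data access, a conjunctive query (CQ) $q$ is posed to a data instance $\mathcal A$ together with an ontology $\mathcal T$, and one seeks the tuples $\mathbf a$ with $\mathcal T,\mathcal A\models q(\mathbf a)$. The language OWL 2 QL [13], built on the description logic DL-Lite$_R$ [7], was designed so that $q$ and $\mathcal T$ can be compiled into a single database query, called a *rewriting*.

Bienvenu, Kikot and Podolskii [4] asked how the size of rewritings and the cost of query answering depend on the topology of $q$. They answered this for a scale of classes running from paths to graphs of bounded treewidth. Our aim is to treat all classes of graphs.

**Succinctness of Query Rewriting.** Tree-shaped CQs may require NDL-rewritings of exponential size [11]. Polynomial size is regained if the number of leaves is bounded, or if both the treewidth of the query and the depth of the ontology are bounded [4, 5]. The conclusion of [4] proposes to look for further restrictions with this effect. We ask for all of them:

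- Which classes of tree-like query shapes have polynomial-size NDL-rewritings for arbitrary ontologies?

**Complexity of Query Answering.** Without ontologies, Grohe, Schwentick and Segoufin [10] proved that a decidable class of query graphs is tractable exactly when it has bounded treewidth, assuming FPT ≠ W[1]. Grohe [9] extended this to classes of queries. Barceló, Feier, Lutz and Pieris [3] obtained analogues for description logics, but their characterization of polynomial time concerns a logic that restricts inverse roles.

For OWL 2 QL, treewidth does not suffice. Trees are NP-hard [11], while trees with a bounded number of leaves are LOGCFL-complete [4]. Taking the number of leaves as a parameter gives a W[1]-hard problem [6]. This leaves the following question:

- What replaces the Grohe–Schwentick–Segoufin theorem in OWL 2 QL?

**Contributions.** We answer both questions, under hardness hypotheses (H1) and (H2) stated in Section II-C. A *cable* of order $k$ in a graph with $n$ vertices consists of $k$ disjoint networks attached to a common connected set, each able to carry $\log n$ bits through $k$ layers. The *cable number* is the largest such $k$. We prove the following for every class $\mathcal G$ of graphs.

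1. If $\mathcal G$ has bounded treewidth and bounded cable number, then query answering is in polynomial time. Under (H1), the converse holds (Theorem 9).
2. Suppose $\mathcal G$ has bounded treewidth. If its cable number is bounded, it has polynomial-size NDL-rewritings. Under (H2), the converse holds (Theorem 8).
3. A class of trees has bounded cable number iff a bounded number of rounds of leaf deletion leaves polynomially many subtrees. For trees, both converses hold already in DL-Lite$_R$, the setting of [4] (Theorem 10).

We use OWL 2 QL as defined in the journal version [5] of [4], which includes reflexivity axioms and the top role. Our lower bounds for general graphs use both. The top role is not needed for classes closed under connected subgraphs.

Table 1 illustrates the frontier. Its third class contains arbitrarily many arbitrarily long legs and is nevertheless tractable.

| Query graphs | Status |
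|---|---|
| trees with boundedly many leaves | easy [4] |
| caterpillars, cycles, trees of bounded diameter | easy |
| a path of length $n$ with $\log n/\log\log n$ legs of length $\log n$ at one end | easy |
| the same with $g\log n$ legs of length $g$, for any unbounded $g=g(n)\le\log n$ | hard |
| the graphs of Example 2, whose spanning trees form an easy class | hard |

*Table 1. "Easy" means polynomial time and polynomial-size NDL-rewritings. "Hard" means that these fail under (H1) and (H2), respectively.*

The main work lies in the upper bound. We show that a cable-free graph of bounded treewidth has a polynomial family of *blocks* that covers the deep part of every homomorphism into every canonical model. The proof of this fact is given in the appendix.

## II. Preliminaries

### A. Querying OWL 2 QL Knowledge Bases

Following [5], a *role* $\varrho(x,y)$ is $\top$, $P(x,y)$ or $P(y,x)$, and a *concept* is $\top$, $A(x)$ or $\exists y\,\varrho(x,y)$. An *ontology* is a finite set of inclusion and disjointness axioms between concepts or between roles, together with reflexivity and irreflexivity axioms. DL-Lite$_R$ omits $\top$, reflexivity and irreflexivity.

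A CQ has unary and binary atoms. Its *graph* has the variables as vertices, two being adjacent if they share an atom. *Query answering for* $\mathcal G$ is the problem of deciding $\mathcal T,\mathcal A\models q(\mathbf a)$, where all four objects are input and the graph of $q$ is promised to lie in $\mathcal G$.

An *NDL-rewriting* of $q$ and $\mathcal T$ is a constant-free non-recursive Datalog program that returns these tuples $\mathbf a$ on every $\mathcal A$. As in [6], it may use equality and the active domain.

For upper bounds we make two standard simplifications [5, Sections 2 and 3].

- Disjointness and irreflexivity axioms are dropped, since their violations are detected by CQs of constant size.
- Atoms $P(x,y)$ with $\mathcal T\models\forall xy\,P(x,y)$ are deleted from the query, which replaces its graph by a subgraph.

Then $\mathcal T,\mathcal A\models q(\mathbf a)$ iff some homomorphism from $q$ to the *canonical model* $\mathcal C_{\mathcal T,\mathcal A}$ sends the answer variables to $\mathbf a$. We use the version of this model in [6], which has the following properties.

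- Its elements are the individuals $a$ of $\mathcal A$, of *depth* 0, and *nulls* $a\varrho_1\dots\varrho_i$, of depth $i$. Such a null exists iff $\mathcal T,\mathcal A\models\exists y\,\varrho_1(a,y)$ and the word satisfies conditions on its letters and adjacent pairs of letters that depend only on $\mathcal T$.
- A null shares atoms only with itself, its parent and its children.
- The subtree at a null $u$ depends only on its last letter $\varrho$. We write $\mathcal C_\varrho$ for this tree, with the empty word as root, so that $w\mapsto uw$ is an isomorphism onto the subtree.

All the entailments involved are decidable in polynomial time.

### B. Cables

Logarithms are binary. For a vertex set $R$, we write $N(R)$ for the set of its neighbours outside $R$, and $N[R]=R\cup N(R)$. Connected sets are nonempty. Two sets *touch* if they intersect or are adjacent.

**Definition 1.** Let $X$ be a connected set in a graph $G$, and let $k\ge2$. A *$k$-layer network at $X$* lies in $G-X$ and consists of the following.

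- *Hubs* are disjoint connected sets, each placed in one of the layers $1,\dots,k$. Every hub of layer 1 is adjacent to $X$.
- *Wires* are paths of length at least 4 joining hubs of consecutive layers. Their inner vertices lie on no hub and on no other wire.
- *Routes* are sequences of $k$ hubs, one from each layer in order, together with wires joining consecutive ones. Routes may be repeated, but a wire of length $\ell$ lies on at most $\log(\ell-2)$ of them.

A *$(k,L)$-cable* consists of $k$ vertex-disjoint $k$-layer networks at the same set $X$, each with at least $L$ routes. The *cable number* of a graph with $n$ vertices is the largest $k$ for which it has a $(k,L)$-cable with $L=\max(1,\lceil\log n\rceil)$. It is 1 if there is no such $k$.

Discarding networks and layers turns a $(k,L)$-cable into a $(k',L)$-cable for any $2\le k'\le k$.

**Example 2.** Let $k=\lfloor\sqrt{\log n}\rfloor$. A *string* is a sequence of $k$ vertices in which consecutive ones are joined by $2\lceil\log n\rceil$ internally disjoint paths of length 4. Take a path with $n$ vertices and make one end adjacent to the first vertices of $k$ strings. For large $n$, this graph has treewidth 2 and cable number at least $k$.

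Long paths also give cables. *Legs at $X$* are disjoint paths in $G-X$, each starting at a neighbour of $X$.

**Lemma 3.** For every $k\ge2$ there is $r\ge2$ with the following property. Suppose $G$ has at most $2^L$ vertices and no $(k,L)$-cable. If legs at a connected set have $p_1,\dots,p_s\ge r$ vertices, then $\sum_j\log p_j<4kL$.

*Proof.* On a leg with $p$ vertices, let $\ell$ be the largest odd number not exceeding $p/k$. Place $k$ single-vertex hubs at intervals of $\ell$, starting at the first vertex, and use $\lfloor\log((\ell-1)/2)\rfloor$ routes. For large $r$ this number lies between $\frac12\log p$ and $L$. If the sum were at least $4kL$, we could greedily form $k$ groups of legs, each with between $L$ and $2L$ routes. This is a cable. ∎

We call the cables built in this proof *thin*. The lemma uses only the absence of thin cables.

### C. Hardness Hypotheses

A class of graphs may be undecidable and may have members of very few sizes. Our hypotheses are therefore non-uniform and concern all large input lengths. Circuits have fan-in at most two, and inputs count towards their size.

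**(H1)** For every $c$ there is $s$ such that, for all large $\nu$, the $s$-clique problem on $\nu$-vertex graphs has no circuit of size $\nu^c$.

**(H2)** There is $\delta>0$ such that, for all large $N$, some Boolean function has a nondeterministic circuit of size $N$ but no deterministic circuit of size $2^{\delta N}$.

Hypothesis (H1) is the corresponding form of FPT ≠ W[1]. None of our upper bounds uses a hypothesis.

## III. Succinctness Results for Query Rewriting

We first relate cable-free graphs to blocks, and blocks to homomorphisms. We then show that cables can simulate Boolean formulas.

### A. Cable-Free Graphs and Blocks

A *depth function* on $G=(V,E)$ is a map $d:V\to\mathbb N$ whose values at adjacent vertices differ by at most 1.

**Theorem 4.** Fix $t$ and $k\ge2$. There are constants $D,c\ge1$ for which the following holds. Let $n\ge2$, and let $G$ be a connected graph with at most $n$ vertices, treewidth at most $t$ and no $(k,\lceil\log n\rceil)$-cable. In time polynomial in $n$, one can compute a family $\mathcal F$ of pairs $(R,\pi)$, where $R$ is connected and $\pi$ colours $N(R)$ with at most $c$ colours. For every depth function $d$ there are $(R_1,\pi_1),\dots,(R_s,\pi_s)\in\mathcal F$ such that:

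1. no two of the sets $R_j$ touch;
2. $d\ge1$ on each $N[R_j]$, and $d\le D$ outside $\bigcup_jR_j$;
3. vertices with the same colour under $\pi_j$ have the same value $i$ of $d$ and lie in the same component of $\{v:d(v)\ge i\}$.

Condition 3 will ensure that the boundary of a block, which may be very large, is mapped to only $c$ nulls.

To prove the theorem, we arrange the components of the sets $\{d\ge i\}$ in a tree and assign a cost to separating a deep node from the top. If every separation is expensive, Menger's theorem gives a large flow, from which we extract a cable. Cheap separations can be made disjoint and have descriptions of $O(\log n)$ bits.

### B. Blocks and Homomorphisms

Fix an ontology $\mathcal T$ and a CQ $q$ whose graph $G=(V,E)$ is as in Theorem 4.

A *problem* $(U,\mathcal C,\beta)$ consists of a set $U\subseteq V$, a structure $\mathcal C$ that is a canonical model or some $\mathcal C_\varrho$, and a map $\beta$ from $N(U)$ to elements of depth at most $D$. A *solution* is an extension $h:N[U]\to\mathcal C$ of $\beta$ that satisfies all atoms with a variable in $U$.

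A *task* is a problem $(R,\mathcal C_\varrho,\gamma)$ such that $R\ne V$ and, for some $(R,\pi)\in\mathcal F$, the map $\gamma$ is constant on each colour class. There are polynomially many tasks.

Tasks take the place of the tree witnesses used in [4]. A *sketch* for $(U,\mathcal C,\beta)$ gives each $v\in N[U]$ a label of one of two kinds:

- an element of $\mathcal C$ of depth at most $2D$; or
- a pair $(u,\tau)$, where $\tau=(R,\mathcal C_\varrho,\gamma)$ is a solvable task with $v\in R$ and $N[R]\subseteq U$, and $u$ has depth $D$ and last letter $\varrho$.

The labels must satisfy three conditions.

- Each $v\in N(U)$ has label $\beta(v)$.
- If $v$ has label $(u,\tau)$, then its neighbours in $R$ have the same label, and each neighbour $v'\notin R$ has label $u\gamma(v')$.
- An atom with a variable in $U$ is satisfied whenever all its variables are labelled by elements.

**Lemma 5.** Every sketch yields a solution that agrees with all its element labels. Conversely, if a solution $h$ takes some value of depth at most $D$, then there is a sketch that agrees with $h$ wherever $h$ has depth at most $D$.

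*Proof.* Suppose a label $(u,\tau)$ occurs in a sketch. Since $R$ is connected, this label is carried by exactly the vertices of $R$, and $N(R)$ is labelled by elements. On each such $R$, use a solution of $\tau$ prefixed by $u$. This satisfies the atoms meeting these sets, and the third condition covers the others.

For the converse, let $d(v)=\max(0,\operatorname{depth}h(v)-D)$ on $U$, and $d=0$ elsewhere. This is a depth function, and it vanishes somewhere. Take the sets given by Theorem 4. Each such $R$ has $N[R]\subseteq U$ and $R\neq V$.

A connected set mapped to depths at least $i\ge1$ is mapped into the subtree of one element of depth $i$. Hence $h(N[R])$ lies below one element $u$ of depth $D$. For the same reason, vertices of equal colour have equal images.

Vertices outside the chosen sets, including those of $N(R)$, are mapped to depth at most $2D$. So the equation $h(v)=u\gamma(v)$ on $N(R)$ defines a task $\tau$, and $h$ shows that it is solvable. Label $R$ by $(u,\tau)$, and label every remaining $v$ by $h(v)$. ∎

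**Proposition 6.** For a class of graphs of bounded treewidth and bounded cable number, query answering is in polynomial time, and NDL-rewritings can be computed in polynomial time.

*Proof.* Let $n$ be the number of variables. Make the simplifications of Section II-A and treat the components of the query separately. They are subgraphs of the original graph, so Theorem 4 applies with the original $n$.

A sketch is a solution of a constraint system with polynomially many labels and with constraints on vertices and edges of $G$. Its existence can be decided in polynomial time by dynamic programming on a tree decomposition. The solutions of a task take values of depth at most $D$ on $N(R)\ne\emptyset$, and its sketches refer only to tasks with smaller sets. By Lemma 5, we can find all solvable tasks in order of size. This does not involve the data.

A homomorphism from $q$ to $\mathcal C_{\mathcal T,\mathcal A}$ is of one of two kinds.

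- Its image contains an individual. Such homomorphisms are captured by sketches for $(V,\mathcal C_{\mathcal T,\mathcal A},\emptyset)$ that label the answer variables by $\mathbf a$.
- Its image has a topmost null, with last letter $\varrho$, and $q$ is Boolean. Such homomorphisms are captured by sketches for $(V,\mathcal C_\varrho,\emptyset)$, for those $\varrho$ that end some null.

This gives the algorithm.

For the rewriting, split a label of the first case into an individual $x_v$ and a *type*, namely the remaining word together with the task, if any. There are polynomially many types, and they do not depend on $\mathcal A$. Once types are fixed, each constraint is either false or a conjunction of three kinds of conditions: equalities $x_v=x_{v'}$, entailments of $\exists y\,\varrho(x_v,y)$, and entailments of atoms. Each of these is defined by polynomially many rules.

Take a rooted binary tree decomposition. For each node and each assignment of types to its bag, introduce a predicate. Its arguments are the $x_v$ for $v$ in the bag, together with the answer variables, whose type must be empty. For each compatible choice of assignments at the children, add a rule that checks the children's predicates and the constraints within the bag. The goal predicate collects the predicates at the root.

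For the second case, add rules testing $\exists y\,\varrho_1(x,y)$ for each $\varrho_1$ from which a suitable last letter $\varrho$ can be reached. ∎

### C. Cables and Boolean Formulas

As in [11], a branch of the canonical model will guess a solution. In addition, we use side branches to pass bits from one hub to the next. We regard the terms of a DNF as partial assignments.

**Proposition 7.** Let $G$ have $n$ vertices and a $(k,L)$-cable with $L=\lceil\log n\rceil$. Let $\varphi_1,\dots,\varphi_{k-1}$ be DNFs over $kL$ variables. There are a Boolean CQ $q$ with graph $G$, an ontology $\mathcal T$, and a one-individual data instance $\mathcal A_\alpha$ for each partial assignment $\alpha$, such that

$$\mathcal T,\mathcal A_\alpha\models q\iff\alpha\text{ extends to an assignment satisfying }\varphi_1\wedge\dots\wedge\varphi_{k-1}.$$

Given the cable, the construction takes polynomial time, with an exponent independent of $k$.

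*Proof.* Keep exactly $L$ routes in each network, and only the hubs and wires on them. Identify the routes with the variables. A *value* for network $j$ is an assignment $x$ to its routes.

For a wire $w$ of length $\ell$, encode the assignments to the routes through $w$ injectively by *positions* in $\{0,\dots,\ell-3\}$. Write $z_w(x)$ for the position determined by $x$.

*The model.* The ontology generates the following tree.

- The individual $a$ is the *spine node* of layer $k$, and its term is $\alpha$. A spine node of layer $i+1\ge2$ has one spine child of layer $i$ for each term of $\varphi_i$.
- A spine node of layer $i$ has a *station* $(i,j,x)$ as a child for each network $j$ and each value $x$ consistent with the node's term.
- Each station has one child, its *spur*.

Each kind of child gets its own role $R$, generated by axioms $\exists y\,R'(y,x)\to\exists y\,R(x,y)$, where $R'$ is the role of a permitted parent. The children of $a$ are generated from unary facts. The instance $\mathcal A_\alpha$ contains $A(a)$, which generates the spine children. It also contains $A_{j,x}(a)$ for each $x$ consistent with $\alpha$, which generates the station $(k,j,x)$.

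*The query.* Vertices of the centre $X$ get a unary atom that holds exactly at spine nodes of layer 1. Vertices in a layer-$i$ hub of network $j$ get one that holds exactly at stations $(i,j,\cdot)$. Isolated vertices get the atom $A$. Every edge of $G$ gets its own binary predicate, which the axioms make true as follows.

- An edge inside $X$ or inside a hub is reflexive and holds nowhere else.
- For each hub of layer 1, one edge from $X$ to that hub holds from spine nodes to their stations.
- Let $e_1,\dots,e_\ell$ be the edges of a wire $w$ of network $j$, directed from layer $i$ to layer $i+1$. All of them hold in both directions between stations and their spurs, and $e_1,e_\ell$ are reflexive. In addition, for each value $x$, with $z=z_w(x)$:
  - $e_{z+1}$ holds from stations $(i,j,x)$ to their parents;
  - $e_{z+2}$ holds from spine nodes of layer $i$ to their parents;
  - $e_{z+3}$ holds from spine nodes to their stations $(i+1,j,x)$.
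- Every other edge is made universal by an axiom $\top\to P(x,y)$.

The tree with these relations is a model of $(\mathcal T,\mathcal A_\alpha)$ and maps homomorphically into every model. So it suffices to consider homomorphisms from $q$ to this tree.

*From assignments to homomorphisms.* Given a satisfying assignment extending $\alpha$, follow a branch of terms that it satisfies. Map $X$ to the last spine node, and each hub to the station on this branch with the appropriate layer, network and value.

A wire in position $z$ spends its first $z$ edges moving between its station and the spur, using the loop $e_1$ if $z$ is odd. It then crosses to the next station in three steps. The remaining edges are spent there in the same way, using the loop $e_\ell$ if necessary.

*From homomorphisms to assignments.* A homomorphism maps $X$ to one spine node of layer 1, and each hub to one station.

A wire starting at $(i,j,x)$ can leave this station and its spur only along $e_{z+1}$, where $z=z_w(x)$. The edge $e_{z+2}$ is not reflexive and leads to the parent spine node. The edge $e_{z+3}$ cannot be mapped to a loop: it would then be $e_\ell$, and the wire would end on the spine. So it enters a station $(i+1,j,x')$ with $z_w(x')=z$. The wire cannot leave this station and its spur, so it ends at this station.

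Thus all hubs hang from the branch leading to the image of $X$, and all hubs on a route give that route the same bit. These bits form an assignment that agrees with $\alpha$ and with a term of every $\varphi_i$. ∎

If $G$ may be replaced by the connected subgraph formed by the cable and its centre, no universal edges are needed.

### D. Succinctness Results

**Theorem 8.** Let $\mathcal G$ be a class of graphs of bounded treewidth. If $\mathcal G$ has bounded cable number, then all CQs with graph in $\mathcal G$ and all OWL 2 QL ontologies have polynomial-size NDL-rewritings. Under (H2), the converse holds.

*Proof.* The first claim is part of Proposition 6. For the converse, suppose that such rewritings exist and that the cable number is unbounded. For every $k\ge2$, the class then contains graphs with arbitrarily many vertices $n$ and a $(k,L)$-cable, where $L=\lceil\log n\rceil$.

Let $f$ have a nondeterministic circuit of size $N=kL$. Introduce a variable for each gate, and divide the gates into $k-1$ groups of at most $2L$ gates each. Let $\varphi_i$ state that the gates of group $i$ are evaluated correctly, and that the output is 1 if it belongs to this group. This condition involves at most $6L$ variables, so it has a DNF with at most $(2n)^6$ terms.

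By Proposition 7, $f(\alpha)=1$ iff $\mathcal T,\mathcal A_\alpha\models q$. On data with one individual, an NDL program is a Boolean circuit of linear size [4, Theorem 6]. The facts of $\mathcal A_\alpha$ are conjunctions of literals of $\alpha$. So $f$ has a circuit of size $n^c$, with $c$ independent of $k$. For $k>c/\delta$ this contradicts (H2). ∎

## IV. Complexity Results for Query Answering

### A. Arbitrary Classes of Graphs

**Theorem 9.** Assume (H1). For every class $\mathcal G$ of graphs, the following are equivalent:

1. query answering for $\mathcal G$ with OWL 2 QL ontologies is in polynomial time;
2. $\mathcal G$ has bounded treewidth and bounded cable number.

The implication from 2 to 1 is unconditional. If $\mathcal G$ is closed under connected subgraphs, the equivalence also holds without the top role.

*Proof.* Proposition 6 shows that 2 implies 1. Now assume 1.

Suppose the cable number is unbounded. Fix $s\ge2$ and let $k=s^2$. For infinitely many $n$, the class contains an $n$-vertex graph with a $(k,\lceil\log n\rceil)$-cable. An instance of $s$-clique on $n$ vertices is a conjunction of $\binom s2$ DNFs, each with at most $n^2$ terms, over $s\lceil\log n\rceil$ variables. By Proposition 7, it is decided by circuits of size $n^c$, with $c$ independent of $s$. This contradicts (H1).

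Suppose the treewidth is unbounded. Here we use the grid reduction behind [10], with the empty ontology. By the excluded grid theorem [14], some member of $\mathcal G$ has the $s\times s$ grid as a minor. Give every edge its own predicate.

The data can force all vertices in branch set $(i,j)$ to take the same pair of vertices of the input graph, equal if $i=j$ and adjacent otherwise. It can also force each row to agree on first components and each column on second components. All other edges get the full relation. For fixed $s$ this query is fixed and the data has $O(\nu^4)$ facts, which again contradicts (H1). ∎

### B. Tree-Shaped Queries

For a tree $G$, let $G^{(r)}$ be the result of deleting all vertices of degree at most 1, $r$ times in succession.

**Theorem 10.** A class $\mathcal G$ of trees has bounded cable number iff

$(*)$ there are $r$ and $c$ such that, for every $G\in\mathcal G$ with $n$ vertices, $G^{(r)}$ has at most $n^c$ subtrees.

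If $(*)$ holds, then query answering for $\mathcal G$ is in polynomial time and polynomial-size NDL-rewritings exist. If $(*)$ fails, then the former fails under (H1) and the latter under (H2), already for DL-Lite$_R$ ontologies of finite depth and data with one individual.

The proof is in the appendix. In a spanning tree of the graph of Example 2, three rounds of deletion leave only part of the long path and $O(k^2)=O(\log n)$ other vertices. These trees satisfy $(*)$, although the graphs themselves have unbounded cable number. So the criterion for general graphs cannot be read off their spanning trees.

## V. Conclusion

Under (H1), treewidth and cable number together determine which classes of query graphs are tractable in OWL 2 QL. Under (H2), the cable number also determines which classes of bounded treewidth have polynomial-size NDL-rewritings. For trees, both results hold in the language of [4].

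Three questions remain. Without the top role our condition is still sufficient, but we have proved necessity only for trees and, using reflexivity, for classes closed under connected subgraphs. Second, we classify graphs, as in [10], and a classification of classes of queries, as in [9], would have to account for repeated predicates. Third, it would be interesting to remove (H2) from Theorem 8 by means of monotone circuit lower bounds.

## Proofs for Section III

We prove Theorem 4. Let $G=(V,E)$ be as in its statement, let $L=\lceil\log n\rceil$, and take $r$ from Lemma 3. All implicit constants depend only on $t$ and $k$.

### Terminals and Pieces

The *torso* of a set $Z\subseteq V$ is the graph on $Z$ in which two vertices are adjacent if they are adjacent in $G$ or are neighbours of the same component of $G-Z$.

**Lemma 11.** In polynomial time one can compute a nonempty set $Z$, with torso $H$, such that:

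(a) every component of $G-Z$ has $O(1)$ neighbours and contains only paths of length $O(1)$;

(b) $H$ has $n^{O(1)}$ connected sets;

(c) for each connected set $A$ of $H$, only $O(L)$ cliques of $H$ meet both $A$ and $Z\setminus A$.

*Proof. Clusters.* Take a depth-first search tree of $G$. While some vertex has a longest downward path with exactly $2r$ vertices, cut off its subtree as a *cluster*. The remainder, if any, is one more cluster.

Every cluster except the remainder contains a path with $2r$ vertices. It therefore contains a path with $r$ vertices starting at any prescribed vertex. All edges of $G$ join ancestors to descendants, so a union of $s$ clusters contains no path with $2^{2rs}$ vertices.

Contract the clusters to obtain a graph $J$. If a spanning tree of $J$ has at least three leaves, then all but one of them supply legs at the union of its inner clusters. By Lemma 3, spanning trees of $J$ have $O(L)$ leaves.

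A connected graph with $s\ge2$ vertices of degree other than 2 has a spanning tree with at least $s/4$ leaves [2]. So the set $B$ of such vertices of $J$ has size $O(L)$. If $J$ is a cycle, let $B$ consist of any one vertex.

The components of $J-B$ are paths, called *threads*. Fewer than $|B|$ threads suffice to connect $B$, and all but one of the others supply legs. So there are $O(L)$ threads.

*Gates.* Divide each thread into consecutive *stretches* of $r+2$ clusters, leaving fewer than $r+2$ over. The *middle* of a stretch is the union of its $r$ inner clusters. Call the stretch *wide* if its middle contains two disjoint paths from neighbours of the first cluster to neighbours of the last, and *narrow* otherwise.

Delete the middles of all wide stretches, except for one such path in each. What remains is connected, and the second paths are legs at it with at least $r$ vertices. So $O(L)$ stretches are wide.

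By Menger's theorem, the middle of a narrow stretch has a vertex, its *gate*, that separates the first cluster from the last within the stretch. After deleting the gate, call the component of the stretch containing the first cluster the *front*, and the rest the *back*.

For two consecutive narrow stretches, the back of the first and the front of the second form a *bead*. Its only neighbours are the two gates, and they are joined by a path through it. A narrow stretch is *regular* if it is both preceded and followed by a narrow stretch. All but $O(L)$ clusters lie in regular stretches.

*The set $Z$.* Mark a vertex in every cluster outside the regular stretches, and mark the gates of the non-regular narrow stretches. Choose a node of a rooted tree decomposition for each marked vertex, and close these nodes under least common ancestors. The union $Z_0$ of their bags has size $O(L)$, and every component of $G-Z_0$ has at most $2(t+1)$ neighbours (cf. [8]). Let $Z$ consist of $Z_0$ and all gates.

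A component $Q$ of $G-Z$ inside a bead meets $O(1)$ clusters and has at most $2(t+1)+2$ neighbours. Any other component $Q$ avoids all beads. It is then not adjacent to the gate of a regular stretch, so it is a component of $G-Z_0$. Each cluster that it meets contains a marked vertex and hence a neighbour of $Q$. So it too meets $O(1)$ clusters. This proves (a).

Call the vertices of $Z_0$, and the gates of beads meeting $Z_0$, *junctions*. There are $O(L)$ of them. The other vertices of $H$ have degree 2 and form $O(L)$ paths of consecutive gates, called *chains*.

The graph $H$ has bounded treewidth. To see this, contract each component of $G-Z$ to a vertex, and replace this vertex by its neighbours in every bag of a tree decomposition. A graph of bounded treewidth has linearly many cliques. Cliques containing a junction lie among the junctions and the ends of chains, so there are $O(L)$ of them. Within a chain, at most two edges leave a connected set. This proves (c).

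At most $n^2$ connected sets of $H$ contain no junction. For any other connected set $A$, let $A_0$ consist of its junctions and the chains that it contains entirely. This set is connected, and there are $2^{O(L)}$ choices for it. The rest of $A$ consists of an initial and a final segment of each other chain adjacent to $A_0$. A chain with $p$ gates allows at most $(p+1)^2$ choices.

In $G$, the union of $A_0$ and the components of $G-Z$ adjacent to it is connected. Each of those chains supplies a leg at this set with at least $p$ vertices, running through its gates and beads. By Lemma 3, and because there are $O(L)$ chains, the product of the numbers $(p+1)^2$ is $2^{O(L)}$. This proves (b). ∎

Call the vertices of $Z$ *terminals* and the components of $G-Z$ *top pieces*. Fix a depth-first search tree in each top piece. A *piece* is the vertex set $Q$ of the full subtree at some vertex, its *pivot*. Its *children* are the components left after deleting the pivot; these are again pieces. Any two pieces are nested or disjoint.

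The vertices of $N(Q)$ are the *attachments* of $Q$. Each is a terminal or the pivot of a piece properly containing $Q$. A path *through* $Q$ has at least one inner vertex and has all its inner vertices in $Q$. Distinct pieces with the same attachments are disjoint.

Choose a constant $\kappa\ge1$ such that every piece has at most $\kappa$ attachments and every path inside a piece has fewer than $\kappa$ vertices. Then each vertex lies in fewer than $\kappa$ pieces, and any two vertices of $N[Q]$ are at distance at most $\kappa$.

### Cheap Cuts

The next lemma is the usual greedy packing argument on a tree decomposition (cf. [14]).

**Lemma 12.** For every connected set $X$ there is $Y\subseteq V\setminus X$ with $|Y|\le k(t+1)$ such that every $k$-layer network at $X$ avoiding $Y$ has fewer than $2kL$ routes.

*Proof.* Take a rooted binary tree decomposition and repeat the following. Choose a lowest node such that the undiscarded vertices in the bags of its subtree contain a network at $X$ with $L$ routes. Add its bag, minus $X$, to $Y$, and discard all vertices in the bags of its subtree. The networks found are disjoint, so there are fewer than $k$ rounds.

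Partition $V\setminus(X\cup Y)$ as follows. For each round and each child of the chosen node, take the vertices discarded in that round that occur in the child's subtree. The vertices never discarded form one more part. There are fewer than $2k$ parts, no edge joins two of them, and none contains a network with $L$ routes. A route avoiding $Y$ lies within one part. ∎

Now fix a depth function $d$. Its *tree* has a node $(i,C)$, of depth $i$, for each component $C$ of $\{v:d(v)\ge i\}$. The parent of $(i+1,C)$ is the node $(i,C')$ with $C\subseteq C'$. Let $[v]$ be the node $(d(v),C)$ with $v\in C$. Adjacent vertices have equal or adjacent nodes. The vertices whose nodes lie in the subtree at $(i,C)$ are exactly those of $C$.

A *passage* consists of a piece $Q$ and an unordered pair of distinct attachments $a,b$, its *ends*. It is *rigid* if $[a]$ and $[b]$ are at distance 3 and no $a$–$b$ path through $Q$ is longer than 3. The inner vertices of every such path then have the two nodes between $[a]$ and $[b]$.

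The non-rigid passages with given ends and a given set $N(Q)$ form a *bundle*. A *link* is a member of a bundle of size at least
$$m=12k^2+2\kappa+2k(t+1).$$

A *cut* is a partition $(I,W,O)$ of the nodes such that no tree edge joins $I$ to $O$. We say that a vertex $v$ is in $I$, $W$ or $O$ if $[v]$ is. A passage is *separated* if it has one end in $I$ and the other in $O$. The *cost* of the cut is
$$L\,|W|+\text{the number of separated links}.$$

Put $\theta=(k+3)\kappa$ and $M=2\theta$. A cut is *admissible* if all nodes of $I$ have depth greater than $\kappa$ and all nodes of $W$ have depth at most $M$.

**Lemma 13.** Every terminal $z$ with $d(z)>M$ is in $I$ for some admissible cut of cost $O(L)$.

*Proof. The cut.* Let $(\theta,X)$ be the ancestor of $[z]$ at depth $\theta$, and take $Y$ from Lemma 12. Let $W$ consist of the proper ancestors of $(\theta,X)$ and, for each $y\in Y$, the nodes of depth at most $M$ on the path from the root to $[y]$. Then $|W|=O(1)$, the set $W$ is closed under ancestors, and $(\theta,X)\notin W$.

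The *level* of a vertex $v$ is the last node of $W$ on the path from the root to $[v]$. Adjacent vertices have equal or adjacent levels. An edge is *crossing* if the levels of its ends differ. Both its ends are then in $W$.

Delete from $G$ the set $X$, the vertices of $Y$ that are in $W$, and all crossing edges. The *cells* are the resulting components, together with $X$ itself. All vertices of a cell have the same level. Each component of the tree minus $W$ is the full subtree at some node $(i,C)$, and $C$ lies within one cell. A *sink* is a cell whose level has depth less than $\kappa$.

Fix a spanning tree of each cell. A piece is *busy* if one of these trees contains a path through it between two attachments. The trees form a forest, so fewer than $\kappa$ pieces with any given set of attachments are busy.

Consider a bundle of links whose ends are outside $W$ and in different cells. Call a link in it *usable* if its piece is not busy and avoids $Y$. By the choice of $m$, at least half of the bundle is usable.

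Form the multigraph whose vertices are the cells and whose edges are the usable links. By Menger's theorem, for some $F$ there are both:

- $F$ edge-disjoint simple paths from $X$ to sinks; and
- a set of cells that contains $X$, contains no sink, and has exactly $F$ leaving edges.

Put a component of the tree minus $W$ into $I$ if its cell belongs to this set, and into $O$ otherwise. This cut is admissible, has $z$ in $I$, and costs at most $L|W|+2F$. It remains to prove $F=O(L)$. We do so by building a network at $X$ that avoids $Y$ and has $\Omega(F)$ routes.

*Truncating the paths.* On each of the $F$ paths, take the last link whose piece has an attachment in $X$, together with the next $k-1$ links. Call this a *track*. Let its pieces be $Q_0,\dots,Q_{k-1}$. Let the link at $Q_i$ lead from the end $a_i$ to the end $b_i$, and let $C_{i+1}$ be the cell of $b_i$. Put $a_k=b_{k-1}$, so that $b_{i-1},a_i\in C_i$ for $1\le i\le k$.

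The level of $C_i$ is within distance $i\kappa$ of the level of $X$, which has depth $\theta-1$. Its depth is therefore at least $\kappa$ and less than $M$. So $C_i$ is not a sink, which shows that the required links exist. Moreover, $C_i$ avoids $Y$, because an undeleted vertex of $Y$ has a level of depth $M$.

Let $1\le i<k$. The set $X$ is connected, contains a terminal, and contains no attachment of $Q_i$. So $Q_i$ avoids $X$, and it also avoids $Y$. Since $a_i$ and $b_i$ lie in different cells, every $a_i$–$b_i$ path through $Q_i$ has a crossing edge. This edge is not incident with $a_i$ or $b_i$.

If such a path has length at most 3, it has length exactly 3, and its nodes form a path of length 3 in the tree. As the passage is not rigid, *some $a_i$–$b_i$ path through $Q_i$ has length at least 4*. This path will be a wire.

*Removing conflicts within a track.* A track is *clean* if none of its pieces contains one of its ends or the pivot of its piece at another index. The pieces of a clean track are pairwise disjoint.

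Permute the usable links of each bundle uniformly at random, independently for different bundles. The tracks keep their cells and ends and remain edge-disjoint. A track uses each bundle at most once. So its pieces are independent, and each is uniform among at least $m/2$ disjoint sets. It fails to be clean with probability at most $k\cdot3k\cdot2/m\le\frac12$. Fix permutations for which at least $F/2$ tracks are clean.

*Removing conflicts between tracks.* We use colour-coding [1]. Give each cell a random layer in $\{1,\dots,k\}$. For each piece, choose at random either the mark *idle* or one pair of its attachments. All choices are uniform and independent. A clean track *survives* if:

- each $C_i$ gets layer $i$;
- each $Q_i$ gets the pair $\{a_i,b_i\}$;
- every other piece that contains one of its pieces or ends is idle.

These are $O(1)$ consistent conditions, each with probability $\Omega(1)$. So for some outcome $\Omega(F)$ tracks survive.

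Suppose a piece $Q$ of a survivor contains a piece or an end of a survivor $P$. As $Q$ is not idle, it is a piece of $P$. Since $P$ is clean, $Q$ contains no end and no other piece of $P$. The pair given to $Q$ determines a single link, which lies on only one track. Thus the pieces of all survivors are pairwise disjoint and contain no end of a survivor.

*The network.* For each survivor and each $i$, take the path from $b_{i-1}$ to $a_i$ in the spanning tree of $C_i$. Its ends lie outside the survivors' pieces, and these pieces are not busy. Hence the whole path avoids them. For $i=1$, add a path in $Q_0\cup\{b_0\}$ that leads from $b_0$ to a neighbour of $X$ without entering $X$.

Let the hubs of layer $i$ be the components of the union of these paths, over all survivors. Hubs of different layers are disjoint, since their tree paths lie in different cells and avoid the pieces $Q_0$. Use the paths of length at least 4 through $Q_1,\dots,Q_{k-1}$ as wires.

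Each survivor now gives one route, and each wire lies on one route. This is a $k$-layer network at $X$ avoiding $Y$. Lemma 12 gives $F=O(L)$. ∎

Two cuts are *opposed* if $I_1\subseteq O_2$ and $I_2\subseteq O_1$. The next proof is the standard uncrossing by posimodularity, used in a similar way in [12].

**Lemma 14.** There is a family of pairwise opposed admissible cuts, each of cost $O(L)$, such that every terminal $z$ with $d(z)>M$ is in $I$ for one of them.

*Proof.* Start with the cuts given by Lemma 13. If two of them are not opposed, define
$$I_1'=I_1\cap O_2,\quad O_1'=O_1\cup I_2,\qquad I_2'=I_2\cap O_1,\quad O_2'=O_2\cup I_1,$$
and let $W_1'$ and $W_2'$ consist of the remaining nodes. These are cuts. They satisfy $W_1'\cup W_2'\subseteq W_1\cup W_2$ and $W_1'\cap W_2'\subseteq W_1\cap W_2$. In particular, they are admissible.

A link separated by a new cut is separated by an old one. A link separated by both new cuts joins $I_1'$ to $I_2'$, and so is separated by both old ones. Hence the sum of the two costs does not increase. By symmetry we may assume that the first cost does not increase, and we replace only the first cut.

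A node of $I_1$ with depth greater than $M$ is not in $W_2$, so it lies in $I_1'$ or $I_2$. Thus all deep terminals remain covered. Since the two cuts were not opposed, the sum of $|I|-|O|$ over the family strictly decreases. So the process ends. ∎

### From Cuts to Blocks

Given a cut, we classify pieces from the top down. Top pieces are *visible*. A visible piece is *open* if it has a separated non-rigid passage, and the children of open pieces are visible. Terminals and pivots of open pieces are *exposed*.

Let $S$ consist of the vertices in $W$ that are exposed, or that lie on a path through a visible piece between the ends of one of its separated rigid passages. A *block* of the cut is a component of $G-S$ that contains a terminal in $I$.

**Lemma 15.** Every exposed vertex in a block is in $I$. Blocks of opposed cuts do not touch.

*Proof.* Exposed vertices in $W$ belong to $S$. So if the first claim fails, some path avoiding $S$ joins an exposed vertex in $I$ to an exposed vertex in $O$. Take a shortest one. It has inner vertices, and none of them is exposed.

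The inner vertices lie in one top piece. Descending through open pieces, whose pivots they avoid, we find that they lie in a visible piece $Q$ that is not open. The ends of the path are exposed, so they lie outside $Q$ and form a separated passage. This passage is rigid, since $Q$ is not open. The path leads from $I$ to $O$, so it has a vertex in $W$. That vertex belongs to $S$, a contradiction.

Now suppose that blocks $R_1,R_2$ of opposed cuts touch. Then a path joins a terminal of $R_1$ to a terminal of $R_2$ and consists of a nonempty *red* part in $R_1$ followed by a nonempty *blue* part in $R_2$.

Choose a minimal piece $Q$, visible for both cuts, such that some subpath runs through $Q$ from a red attachment $a$ in $I_1$ to a blue attachment $b$ in $I_2$. Such a piece exists: the last red terminal and the first blue terminal are not adjacent, because $I_2\subseteq O_1$, so the subpath between them runs through a top piece. The passage given by $Q,a,b$ is separated by both cuts.

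Suppose it is not rigid. Then $Q$ is open for both cuts, and its pivot is exposed for both. If the pivot lies on the subpath, use it in place of $a$ or $b$, according to its colour. By the first claim it is in $I_1$ or $I_2$, respectively. The subpath now runs through a child of $Q$, contradicting minimality.

So the passage is rigid. The red vertices of the subpath avoid the set $S$ of the first cut, so none is in $W_1$. They are connected to $a$, so all are in $I_1$. Likewise the blue vertices are in $I_2$. The edge between the two colours then joins $I_1$ to $O_1$, which is impossible. ∎

Colour each vertex in the neighbourhood of a block by its node, which belongs to $W$. For a cut of cost $O(L)$ this uses $O(1)$ colours.

**Lemma 16.** A block $R$ of a cut of cost $O(L)$, together with its colouring, can be recovered in polynomial time from $G$, a connected set of $H$, and $O(L)$ further bits.

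*Proof.* The set $A=R\cap Z$ is connected in $H$, and it is in $I$ by Lemma 15. To recover $R$, it suffices to know $S$ on the $H$-neighbours of $A$ and in the top pieces attached to $A$.

A top piece with all its attachments in $A$ has no separated passage and avoids $S$. The attachments of any other top piece attached to $A$ form a clique meeting both $A$ and $Z\setminus A$. By Lemma 11(c), these pieces have $O(L)$ distinct sets of attachments, and $A$ has $O(L)$ neighbours in $H$. From now on we consider only pieces within these top pieces.

Among the pieces with a given set of attachments, at most $\kappa^2m$ are open without having a separated link. The children of a piece have at most $2^{\kappa+1}$ distinct sets of attachments. There are $O(L)$ separated links, and pieces are nested to depth less than $\kappa$. By induction on this depth, there are $O(L)$ open pieces, and the visible pieces have $O(L)$ distinct sets of attachments.

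The *state* of a node is $I$, $O$, or its index in $W$. It takes $O(1)$ bits. Record the states of the $H$-neighbours of $A$. Then go through the pieces from the top down, in a fixed order, and record the following.

- For each new set of attachments of a visible piece, and each pair $a,b$ in it, record whether $[a]$ and $[b]$ are at distance 3. If they are, record the states of the two nodes between them.
- For each open piece, record the state of its pivot.

This takes $O(L)$ bits. Whether a passage has a path longer than 3 can be read from $G$ in polynomial time, since paths in pieces have bounded length. So the record determines in turn which passages are separated, which are rigid, and which pieces are open. It then determines the relevant vertices of $S$ and their colours. Finally, $R$ is the component containing $A$. ∎

**Proof of Theorem 4.** By Lemma 11(b), the connected sets of $H$ can be listed in polynomial time by adding one neighbour at a time. Decode each of them with every string of the length given by Lemma 16. Let $\mathcal F$ consist of all well-formed results $(R,\pi)$. This family does not depend on $d$.

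Given $d$, take all blocks of the cuts from Lemma 14. They belong to $\mathcal F$ by Lemma 16. Blocks of one cut are distinct components of $G-S$, and blocks of different cuts do not touch by Lemma 15. This proves condition 1. Condition 3 holds because colours are nodes of the tree.

Each vertex of $N[R]$ is within distance $\kappa$ of a terminal of $R$. That terminal is in $I$ and so has depth greater than $\kappa$. Hence $d\ge1$ on $N[R]$.

Finally, let $D=M+\kappa$ and suppose $d(v)>D$. A path of length at most $\kappa$ leads from $v$ to a terminal $z$, and $d>M$ along this path. The terminal $z$ is in $I$ for one of the cuts. The path avoids the set $W$ of that cut, and hence its set $S$. So $v$ lies in the block of $z$. This proves condition 2. ∎

## Proofs for Section IV

**Proof of Theorem 10.** We show that $(*)$ implies bounded cable number, and that the absence of large thin cables implies $(*)$. This proves the equivalence. It also shows that if $(*)$ fails, then the class has thin cables of every order. Let $G$ be a tree with $n\ge2$ vertices, and let $L=\lceil\log n\rceil$.

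*Cables give many subtrees.* Suppose $G$ has a $(k,L)$-cable with $k\ge2r+2$. Keep only hubs and wires that lie on routes. The wires from layer $r+1$ to layer $r+2$ extend to paths with at least $r$ further vertices on each side, so they lie in $G^{(r)}$.

Take the union of the centre, all hubs and wires up to layer $r+1$, and an arbitrary initial segment of the interior of each of these wires. This is a subtree, and so is its intersection with $G^{(r)}$. A wire of length $\ell$ allows $\ell$ choices, and these wires carry at least $kL$ routes. Hence $G^{(r)}$ has at least $2^{kL}\ge n^k$ subtrees.

*Without thin cables there are few subtrees.* Suppose $G$ has no thin $(k,L)$-cable, and take $r$ from Lemma 3. We may assume that $G^{(r)}$ has at least two vertices.

A leaf of $G^{(i)}$ is adjacent to a leaf of $G^{(i-1)}$. So each leaf of $G^{(r)}$ is followed by a path of $r$ deleted vertices. These paths are legs at $G^{(r)}$, so $G^{(r)}$ has $O(L)$ leaves. It therefore consists of $O(L)$ vertices of degree other than 2 and $O(L)$ paths between them.

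At most $n^2$ subtrees lie within one such path. Any other subtree consists of a connected core, made of those special vertices and entire paths, and an initial segment of each other path adjacent to the core. There are $2^{O(L)}$ cores. For each core, Lemma 3 bounds the number of choices of segments by $2^{O(L)}$. This gives $(*)$.

*The lower bounds in DL-Lite$_R$.* The upper bounds follow from Proposition 6. For the lower bounds, it remains to prove Proposition 7 in DL-Lite$_R$ for a thin cable in a tree. The proof of Theorem 8 and the cable case of Theorem 9 then apply unchanged.

Fix a proper 2-colouring of $G$. A leg in the proof of Lemma 3 has at least one unused vertex at its end. So we may add its first vertex to the centre $X$ and shift its hubs by one. In this way, we arrange that all vertices of $X$ adjacent to first hubs have the same colour. Now modify the construction as follows.

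- Hubs are single vertices and contain no edges. Each wire has odd length $\ell$ and at most $\log((\ell-1)/2)$ routes, so we can use only the even positions $z\in\{0,2,\dots,\ell-3\}$. Both $z$ and $\ell-3-z$ are then even, and no loops are needed.
- Give each spine node of layer 1 an extra child, generated by a new role. The unary predicate of $X$ holds at both nodes. The edges inside $X$ hold in both directions between them, and nowhere else.
- Edges that were universal now hold in both directions on every edge of the generated tree.

The resulting ontology is in DL-Lite$_R$ and has finite depth.

Given a satisfying assignment, map $X$ by its 2-colouring, placing the neighbours of the first hubs on the spine node. Map the hubs and wires as before. The rest of $G$ consists of subtrees hanging from this connected part, and these can be mapped along arbitrary edges.

Conversely, any homomorphism maps $X$ into one spine node and its extra child, and maps the first hubs to stations of that spine node. The rest of the proof of Proposition 7 is unchanged. ∎
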